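# Characterizing the Fields over Which Rationality Can Be Common Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Moses (2016) characterize perfect and quasi-perfect equilibrium in terms of common knowledge of rationality, using probabilities in an elementary extension of the reals. The ordered fields that can play this role in all finite games with perfect recall are determined here. They are those in which every equation $y=x\,h(x,y)$, with $h$ a real polynomial, has an infinitesimal solution with $x>0$. For any fixed non-Archimedean field that is countably generated over the reals, such as $\mathbb R(\varepsilon)$, the equilibria that it captures are then determined in almost all strategic-form games. In particular, there is a nonempty open set of $3\times3\times3$ games in which rationality is not common knowledge in any Halpern–Moses model over $\mathbb R(\varepsilon)$.

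## 1 Introduction

An epistemic characterization of a solution concept depends on how beliefs are represented. Halpern and Moses (2016), building on Halpern (2009), characterize sequential equilibrium (Kreps and Wilson 1982), perfect equilibrium (Selten 1975), and quasi-perfect equilibrium (van Damme 1984) using a common prior that gives mistakes infinitesimal probability. They set aside the field $\mathbb R(\varepsilon)$ of rational functions of one infinitesimal, which Hammond (1994) had proposed for game theory. They work instead with elementary extensions of the reals, noting that $\mathbb R(\varepsilon)$ is not one, since $\varepsilon$ has no square root.

We ask which numbers common knowledge of rationality actually requires, and which equilibria are lost when those numbers are missing. It turns out that a square root of $\varepsilon$ is neither necessary nor sufficient. The difficulty is that a player who randomizes must remain exactly indifferent while others tremble. This confines the trembles to an algebraic variety, on which the field must supply a point.

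We review the characterizations of Halpern and Moses in Section 2. There we also observe that the choice of field is immaterial for sequential equilibrium, and for quasi-perfect equilibrium with two players.

In Section 3, we find the fields for which the characterizations of perfect and quasi-perfect equilibrium hold in all finite games with perfect recall. Over any other field, some three-player game has no Halpern–Moses model at all in which rationality is common knowledge. Moreover, the characterization of perfect equilibrium then fails already for two-player extensive-form games.

Section 4 contains our main result. Fix a non-Archimedean field generated by the reals and countably many further elements. Consider strategic-form games in which player $i$ has $m_i+1$ strategies, and an equilibrium in which he uses $k_i+1$ of them. In almost all such games, the field captures the equilibrium iff either

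$$m_j\ge\sum_{i\ne j}k_i\quad\text{and}\quad m_l\ge k_j\qquad\text{for some players }j\ne l,$$

or the equilibrium can be justified by perturbing the strategy of a single player. The criterion does not mention the field. Thus, in a generic game, a countable supply of further numbers, fixed in advance, does no better than $\varepsilon$ alone. We compare our results to earlier work at the end of Section 4, and conclude in Section 5.

## 2 A review of earlier results

All games are finite, and have perfect recall and real payoffs. Chance moves have positive real probabilities. We view a strategic-form game as one in which each player moves once, without observing the others.

A *non-Archimedean field* is an ordered field $F$ that properly contains $\mathbb R$. An element is *finite* if its absolute value is less than some real, and *infinitesimal* if its absolute value is less than every positive real. A finite element differs infinitesimally from a unique real, its *standard part*. We write $O(\delta)$ for $\delta$ times a finite element.

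The field $\mathbb R((\varepsilon))$ of formal Laurent series is ordered by the sign of the lowest-order coefficient, and contains $\mathbb R(\varepsilon)$. A non-Archimedean field is *normal* if it is an elementary extension of $\mathbb R$. By Tarski's theorem, this just says that it is real closed.

Let $\sigma$ be a real behavioral strategy profile. A *perturbation of $\sigma$ over $F$* is a completely mixed profile $\tau$ with probabilities in $F$ and standard part $\sigma$. (If $\sigma$ is completely mixed, we allow $\tau=\sigma$.) For an information set $I$ of player $i$, let $\mathrm{EU}_i^\tau(\rho_i\mid I)$ be $i$'s expected payoff when his beliefs at $I$ are derived from $\tau$ and play continues according to $(\rho_i,\tau_{-i})$. Let $\tau_i[I/a]$ be the strategy that plays $a$ at $I$ and agrees with $\tau_i$ elsewhere.

**Definition 2.1.** The profile $\sigma$ is *$F$-perfect*, *$F$-quasi-perfect*, or *$F$-sequential* if it has a perturbation $\tau$ over $F$, called a *witness*, that satisfies the corresponding condition at every information set $I$ of every player $i$.

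- *Perfect:* $\mathrm{EU}_i^\tau(\tau_i[I/a]\mid I)\ge \mathrm{EU}_i^\tau(\tau_i[I/a']\mid I)$ for all $a$ in the support of $\sigma_i(I)$ and all actions $a'$.
- *Quasi-perfect:* $\mathrm{EU}_i^\tau(\sigma_i\mid I)\ge \mathrm{EU}_i^\tau(\rho_i\mid I)$ for all pure strategies $\rho_i$.
- *Sequential:* the quasi-perfect inequalities hold up to an infinitesimal $\delta>0$. ∎

These conditions restate the epistemic conditions of Halpern and Moses. A model in their sense consists of a set of states, a terminal history for each state, and priors that all induce the distribution on histories given by a completely mixed profile $\tau$. *Local rationality*, *rationality*, and *$\delta$-rationality* at a state are the three conditions above, imposed along that state's history.

Every terminal history occurs at some state, so common knowledge amounts to imposing the conditions everywhere. Conversely, a witness gives a model whose states are the terminal histories. Thus, for example, a game has an $F$-perfect profile iff local rationality is common knowledge in some such model over $F$. In strategic-form games the first two conditions coincide: both say that $\sigma_i$ is a best response to $\tau_{-i}$.

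**Theorem 2.2** (Halpern 2009, with its erratum; Halpern and Moses 2016). *A profile is a perfect equilibrium (resp., a quasi-perfect equilibrium, the strategy part of a sequential equilibrium) iff it is $F$-perfect (resp., $F$-quasi-perfect, $F$-sequential) for some normal non-Archimedean field $F$.*

Every ordered field has a real closure, so a witness over any $F$ shows that $\sigma$ is an equilibrium of the corresponding kind. We say that $F$ *suffices* for a solution concept in a game if, conversely, every equilibrium of that kind has a witness over $F$. Halpern showed that a single normal field suffices in all games. We use the following standard consequence of curve selection.

**Lemma 2.3.** *Every perfect, quasi-perfect, or sequential equilibrium has a witness of the corresponding kind over $\mathbb R((t))$ whose entries are power series that are algebraic over $\mathbb R(t)$.*

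**Proof:** The inequalities of Definition 2.1 define a semialgebraic set $A$ of real completely mixed profiles $\tau$ (in the sequential case, of pairs $(\tau,\delta)$). By Theorem 2.2 and elementary equivalence, $\sigma$ (resp., $(\sigma,0)$) is in the closure of $A$.

The Nash curve selection lemma (Bochnak, Coste, and Roy 1998, Proposition 8.1.13) says that each point in the closure of a semialgebraic set $A$ is $\gamma(0)$ for some semialgebraic analytic map $\gamma$ on $(-1,1)$ with $\gamma((0,1))\subseteq A$. The Taylor series of $\gamma$ at $0$ is algebraic. It is a witness, since the sign of a convergent series in $\mathbb R((t))$ is its sign for small $t>0$. ∎

The next proposition is essentially known. Its first part reflects the fact that consistency of beliefs depends only on leading terms (Kreps and Wilson 1982; Dilmé 2022). Its second part reflects the linearity exploited by Miltersen and Sørensen (2010).

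**Proposition 2.4.** *Every non-Archimedean field suffices for sequential equilibrium in all games, and for quasi-perfect equilibrium in two-player games.*

**Proof:** Every non-Archimedean field contains an ordered copy of $\mathbb R(t)$. So it is enough to turn the witness $\tau$ of Lemma 2.3 into one over $\mathbb R(t)$.

In the sequential case, truncate all entries at a common degree larger than their orders. The probabilities at each information set still sum to 1 and have the same leading terms. Hence all beliefs and conditional expected payoffs keep their standard parts, and the result is a witness.

In the quasi-perfect case, for each sequence $s$ of player $j$'s own actions, let $r_j(s)$ be the product of their probabilities under $\tau$. Then $r_j(\emptyset)=1$, and $\sum_a r_j(sa)=r_j(s)$ at each information set of $j$ with preceding sequence $s$. By perfect recall, a player's own past probabilities cancel from his beliefs. After multiplication by a positive factor, each of his inequalities therefore says that a real linear form in his opponent's vector $r_j$ is nonnegative.

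Truncate $r_1$ and $r_2$ at a degree larger than the orders of their entries and of all nonzero values of these forms. This preserves the equations, the inequalities, and the leading terms. The quotients $r_j(sa)/r_j(s)$ of the truncated entries give the witness. ∎

## 3 Characterizing the fields that suffice

We start with an example of what can go wrong.

**Example 3.1.** Players 1, 2, and 3 choose $x,y,z\in\{-1,1\}$, respectively, and player 4 chooses $t\in\{0,1\}$. The payoffs are

$$u_1=x(y-tz),\qquad u_2=y(z-tx),\qquad u_3=z(t+txy-x),\qquad u_4=-t.$$

These are affine in each variable, so we can use the same letters for expected values. In equilibrium $t=0$, and the others play the three-player matching pennies game of Jordan (1993). The unique equilibrium is $x=y=z=t=0$.

In a witness to its perfection, $t$ is a positive infinitesimal, and the first three players are indifferent. Thus $y=tz$, $z=tx$, and $x=t+t^3x^2$, so

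$$(1-2t^3x)^2=1-4t^4.$$

The curve $w^2=1-4t^4$ has genus 1, so it has no nonconstant solution in rational functions. Hence rationality cannot be common knowledge over $\mathbb R(\varepsilon)$, or over any $\mathbb R(\varepsilon^{1/k})$. It can over $\mathbb R((\varepsilon))$: take $t=\varepsilon$ and $x=\varepsilon+\varepsilon^5+2\varepsilon^9+\cdots$. ∎

Say that $F$ has the *branch property* if, for every $h\in\mathbb R[x,y]$, there are infinitesimals $x,y\in F$ with $x>0$ and $y=x\,h(x,y)$. For example, $\mathbb R((\varepsilon))$ has this property, although it is not normal: take $x=\varepsilon$, and find $y$ by successive substitution.

**Theorem 3.2.** *Let $F$ be a non-Archimedean field. The following are equivalent:*

- *(a) $F$ has the branch property;*
- *(b) $F$ suffices for perfect equilibrium in all games;*
- *(c) $F$ suffices for quasi-perfect equilibrium in all games;*
- *(d) every three-player strategic-form game has an $F$-perfect profile;*
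- *(e) $F$ suffices for perfect equilibrium in all two-player extensive-form games.*

**Proof:** Clearly (b) implies (e). Since perfect equilibria exist, each of (b) and (c) implies (d).

*(a) implies (b) and (c).* The witness of Lemma 2.3 lies in a field $L\subseteq\mathbb R((t))$ that is finite over $\mathbb R(t)$. An order-preserving embedding of $L$ in $F$ that fixes $\mathbb R$ preserves standard parts, and so takes witnesses to witnesses. We construct one.

Write $L=\mathbb R(t,\theta)$. Multiplying $\theta$ by a power of $t$, we can assume that $\theta\in\mathbb R[[t]]$. Let $g\in\mathbb R[t,Y]$ be its minimal polynomial with denominators cleared, and let $ct^e$ be the lowest term of the nonzero series $g_Y(t,\theta)$. Write $\theta=p+t^{e+1}\eta$, where $p\in\mathbb R[t]$ and $\eta\in t\mathbb R[[t]]$. Then $g_Y(t,p)$ also has lowest term $ct^e$, and

$$g(t,p+t^{e+1}y)\equiv g(t,p)+t^{e+1}g_Y(t,p)\,y\pmod{t^{2e+2}}.$$

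Putting $y=\eta$ shows that $t^{2e+2}$ divides $g(t,p)$. Hence the left side equals $ct^{2e+1}f(t,y)$, where $f=y-t\,h(t,y)$ for some polynomial $h$. The polynomial $f$ is irreducible over $\mathbb R(t)$, it vanishes at $\eta$, and $L=\mathbb R(t,\eta)$.

By (a), there are infinitesimals $a>0$ and $b$ in $F$ with $f(a,b)=0$. Since $a$ is transcendental over $\mathbb R$, sending $t$ to $a$ and $\eta$ to $b$ embeds $L$ in $F$.

To see that this embedding preserves order, let $\eta_k$ be the truncation of $\eta$ modulo $t^k$. Then $f(a,\eta_k(a))=O(a^k)$. We also have

$$f(a,b)-f(a,\eta_k(a))=(b-\eta_k(a))(1+O(a)),$$

so $b=\eta_k(a)+O(a^k)$. Suppose that $q$ is a polynomial and $q(t,\eta)$ has lowest term $c't^r$. Taking $k>r$ gives $q(a,b)=c'a^r+O(a^{r+1})$, which has the same sign. Every nonzero element of $L$ is a quotient of two such expressions, so we are done.

For the two remaining implications, fix $h$ and let $f=y-x\,h(x,y)$. Let $\mathcal M$ be the set of monomials in $x,y$ of degree between 1 and $\deg f$, and write $f=\sum_{\mu\in\mathcal M}c_\mu\mu$. For each $\mu\in\mathcal M$, fix a factorization $\mu=\xi_\mu\nu_\mu$ with $\xi_\mu\in\{x,y\}$ and $\nu_\mu\in\mathcal M\cup\{1\}$.

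*(d) implies (a).* We define a game $\Gamma_h$ in the style of Bubelis (1979). Let $N=|\mathcal M|$ and $\lambda=(N+1)^{-2}$. Players 1 and 3 have strategy set $\mathcal M\cup\{0\}$; denote their mixed strategies by $p$ and $r$. Player 2 has strategies $+$, $-$, and $0$; denote her mixed strategy by $q$. Put $x=q_0$, $y=q_+-q_-$, and $z_1=1$. For $\mu\in\mathcal M$, put

$$z_\mu=p_\mu-\frac1{N+1},\qquad \phi_\mu=\frac1{N+1}+\lambda\,\xi_\mu z_{\nu_\mu},$$

and let $\phi_0=1-\sum_\mu\phi_\mu$. Since $|\xi_\mu z_{\nu_\mu}|\le1$, the vector $\phi$ is always a completely mixed distribution.

Strategy $s$ gives player 1 the expected payoff $r_s$, and gives player 3 the expected payoff $\phi_s-p_s$. Strategies $\pm$ give player 2 the expected payoffs $\mp\sum_\mu c_\mu z_\mu$. Strategy $0$ gives her $-1-\sum_\mu|c_\mu|$, and so is strictly dominated. Each expression is affine in each opponent's mixed strategy, so this defines a game.

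In any Nash equilibrium, $p=\phi$. For otherwise $r$, and hence also $p$, would be supported on $\{s:\phi_s>p_s\}$, and summing over that set would give $1<1$. Thus $p$ is completely mixed, so $r$ is uniform. By induction on degree, $p=\phi$ implies $z_\mu=\mu(\lambda x,\lambda y)$, and therefore

$$\sum_\mu c_\mu z_\mu=f(\lambda x,\lambda y).\tag{1}$$

In equilibrium $x=0$, so $\pm$ pays $\mp\lambda y$, which forces $y=0$. Hence $\Gamma_h$ has a unique equilibrium, in which $p$ and $r$ are uniform and $q=(\frac12,\frac12,0)$.

By (d), this equilibrium has a witness over $F$. In the witness, player 3 is indifferent among all his strategies. Their payoffs sum to 0, so $p=\phi$ and (1) holds. Player 2 is indifferent between $+$ and $-$, so $f(\lambda x,\lambda y)=0$. Both $\lambda x$ and $\lambda y$ are infinitesimal, and $\lambda x>0$, as required.

*(e) implies (a).* We can assume that $h(0,0)>0$. Indeed, for real $c$, a solution $(x,y)$ for the polynomial $c+h(x,y-cx)$ gives the solution $(x,y-cx)$ for $h$.

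We define a two-player game. For each $\mu\in\mathcal M$, there are three information sets:

- $V_\mu$, where player 2 chooses *stay* or *slip*;
- $I_\mu$, where player 1 chooses *left* or *right*;
- $J_\mu$, which immediately follows *left* at $I_\mu$, and where player 1 chooses *stay* or *slip*.

Let $v_\mu$, $p_\mu$, and $w_\mu$ be the probabilities of *slip* at $V_\mu$, *left* at $I_\mu$, and *slip* at $J_\mu$. Put $v_1=1$. Chance begins by selecting one of the branches described below, uniformly at random. A player learns only which information set he is at. Payoffs not mentioned are 0.

For each $\mu$, there is a *product branch*, in which player 1 moves at $I_\mu$. After *left*, he moves at $J_\mu$, and then, if $\nu_\mu\neq1$, player 2 moves at $V_{\nu_\mu}$. Player 1 gets $-1$ if all the moves after *left* are slips. After *right*, player 2 moves at $V_\mu$, and player 1 gets $-1$ if she slips.

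The other branches implement *tests*. A *block* of player 2 is a move at some $V_\mu$. A block of player 1 is a move at some $I_\mu$, followed after *left* by a move at $J_\mu$. Consider an equation $\sum_k\alpha_k\pi_k=\alpha_0$, where the $\pi_k$ are probabilities of events in blocks of one player. To test it, give the other player a new information set, with actions *yes* and *no*. For each $k$, add a branch in which the block is played and then the tester moves; he gets $\alpha_k$ if the event occurred and he says *yes*. Add one more branch in which only the tester moves, getting $-\alpha_0$ for *yes*. The tester is indifferent iff the equation holds.

Player 2 tests $p_\mu=\frac12$ and $p_\mu w_\mu-p_{\xi_\mu}w_{\xi_\mu}=0$ for each $\mu$. Player 1 tests $\sum_\mu c_\mu v_\mu=0$. The game has perfect recall, since nobody moves twice, except that $J_\mu$ follows *left* at $I_\mu$.

Let $\sigma$ play *stay* at every $V_\mu$ and $J_\mu$, and randomize uniformly elsewhere. Against any perturbation, *stay* is a local best response, since it pays the mover 0 and *slip* pays at most 0. At $I_\mu$, only the product branch for $\mu$ affects player 1's payoff. So a perturbation witnesses the perfection of $\sigma$ iff

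$$p_\mu=\tfrac12,\quad w_\mu=w_{\xi_\mu},\quad v_\mu=w_\mu v_{\nu_\mu}\quad\text{for all }\mu,\qquad\text{and}\qquad\sum_\mu c_\mu v_\mu=0.$$

Equivalently, $p_\mu=\frac12$, $w_\mu=v_{\xi_\mu}$, $v_\mu=\mu(v_x,v_y)$, and $f(v_x,v_y)=0$. Thus witnesses correspond to zeros of $f$ whose coordinates are positive infinitesimals.

There is such a zero in $\mathbb R((t))$, with $x=t$ and $y=h(0,0)t+\cdots$. Hence $\sigma$ is a perfect equilibrium. By (e), there is such a zero in $F$. ∎

**Corollary 3.3.** *If the non-Archimedean field $F$ is finitely generated over $\mathbb R$, then some three-player strategic-form game with integer payoffs has no $F$-perfect profile.*

**Proof:** Take $h=x^{2g}+y^2$, with $g\geq 1$. The game $\Gamma_h$ has rational payoffs, which we can scale to integers. An $F$-perfect profile gives a nonconstant solution of $(1-2xy)^2=1-4x^{2g+2}$ in $F$.

Now $F(\sqrt{-1})$ is the function field of a smooth projective complex variety $Y$. The solution gives a dominant rational map from $Y$ to a curve of genus $g$, and hence $g$ linearly independent regular 1-forms on $Y$. This is impossible for large $g$. ∎

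## 4 Characterizing the equilibria that a small field captures

The games in Section 3 were built for the purpose. We now turn to typical strategic-form games.

Call a subset of an irreducible variety *thin* if it is contained in a countable union of proper algebraic subsets. Fix $n\ge2$ players, where player $i$ has $m_i+1\ge2$ strategies. A statement holds for *almost all games* if the payoffs for which it fails form a thin set. Such a set is meager and has Lebesgue measure 0.

**Theorem 4.1.** *Let $F$ be a non-Archimedean field that is countably generated over $\mathbb R$. In almost all strategic-form games, a Nash equilibrium $\sigma$ with supports of sizes $k_1+1,\ldots,k_n+1$ is $F$-perfect iff at least one of the following holds:*

- *(i) there are distinct players $j$ and $l$ with $m_j\ge\sum_{i\ne j}k_i$ and $m_l\ge k_j$;*
- *(ii) there are a player $j$ and a real mixed strategy $\rho_j$ such that the profile $(\rho_j,\sigma_{-j})$ is completely mixed, and every $\sigma_i$ is a best response to it.*

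Given $\sigma$ and $j$, condition (ii) is a system of linear inequalities. It can hold only if at most one player has an unused strategy. Condition (i) says, roughly, that $l$ has enough strategies to keep $j$ indifferent, and $j$ has enough to keep everyone else indifferent.

The main work is to show that nothing else is possible. For this we need two geometric results. Varieties are complex and irreducible. For nonzero rational functions $u=(u_1,\ldots,u_N)$, write

$$\operatorname{dlog}u=\frac{du_1}{u_1}\wedge\cdots\wedge\frac{du_N}{u_N}.$$

**Lemma 4.2.** *Let $Y$ be a smooth projective variety of dimension $r\ge1$, and let $S$ be a smooth variety. If $u_1,\ldots,u_N$ is a transcendence basis of $E=\mathbb C(Y\times S)$ over $\mathbb C$, then $\operatorname{dlog}u$ is not regular on $Y\times S$.*

**Proof:** Suppose that it is regular. We can shrink $S$ to be affine. By resolution of singularities (Hironaka 1964), $S$ is then the complement of a simple normal crossings divisor $D$ in a smooth projective variety $\bar S$.

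The form $\operatorname{dlog}u$ has at most a simple pole along any prime divisor of $Y\times\bar S$. To see this, write each $u_k$ as a unit times a power of a local equation $z$ of the divisor. Then $dz/z$ occurs at most once in each term of the wedge product.

Given a point $p\in Y\times\bar S$, choose local parameters $z_1,\ldots,z_N$ vanishing at $p$. Take the first $r$ from $Y$ and the rest from $\bar S$, so that $D$ is locally contained in $\{z_{r+1}\cdots z_N=0\}$. The only poles are simple ones along $Y\times D$, so

$$\operatorname{dlog}u=\psi\,z_1\cdots z_r\operatorname{dlog}z,\qquad\text{with }\psi\text{ regular at }p.\tag{2}$$

We now find a point $p$ where this is impossible.

Order $\mathbb Q^N$ lexicographically, and let $H$ be the field of formal series $\sum_{\alpha\in\mathbb Q^N}c_\alpha u^\alpha$ with complex coefficients and well-ordered support. This field is algebraically closed (MacLane 1939). So the inclusion $\mathbb C(u)\subseteq H$ extends to the finite extension $E$ of $\mathbb C(u)$. Let $v$ be the valuation that assigns to a series its least exponent.

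The embedding of $E$ gives a point of the projective variety $Y\times\bar S$ with coordinates in $H$. Scale its homogeneous coordinates to have least valuation 0, and take their constant terms. This gives a complex point $p$. Functions regular at $p$ have $v\ge0$, and those that also vanish at $p$ have $v>0$.

Let $\theta_k$ be the derivation of $H$ that multiplies each term $c_\alpha u^\alpha$ by $\alpha_k$. Then $v(\theta_kw)\ge v(w)$ for all $w$. The forms $du_k/u_k$ are a basis of the differentials of $E$, and $\theta_k u_l/u_l$ is 1 if $k=l$ and 0 otherwise. So $dw=\sum_k(\theta_kw)\,du_k/u_k$ for $w\in E$. Hence

$$\operatorname{dlog}z=\Delta\operatorname{dlog}u,\qquad\text{where }\Delta=\det(\theta_kz_l/z_l)\text{ and }v(\Delta)\ge0.$$

By (2), $1=\psi z_1\cdots z_r\Delta$. But the right side has positive valuation, since $r\ge1$. ∎

Next, let $P=\prod_j\mathbb P^{m_j}$, and let $J_1,\ldots,J_K$ be nonempty sets of indices of its factors. Let $B$ be the complex vector space of tuples $g=(g_1,\ldots,g_K)$, where $g_a$ is a multilinear form in the vectors $x_j$ with $j\in J_a$. Put

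$$W=\{(g,x)\in B\times P: g(x)=0\}.$$

For fixed $x$, the equations are $K$ independent linear conditions on $g$. So $W$ is a vector bundle over $P$. In particular, it is a smooth variety, of dimension $N=\dim B-K+\dim P$.

Let $L$ be a field containing $\mathbb C$. A complex point $x\in P$ is a *specialization* of $\xi\in P(L)$ if every multihomogeneous complex polynomial that vanishes at $\xi$ also vanishes at $x$. Let $W_L$ be the set of $(g,x)\in W$ such that $x$ is a specialization of some $\xi\in P(L)\setminus P(\mathbb C)$ with $g(\xi)=0$.

**Proposition 4.3.** *Suppose that each index $j$ belongs to $J_a$ for at least $m_j+1$ values of $a$. If $L$ is countably generated over $\mathbb C$, then $W_L$ is thin in $W$.*

**Proof:** *Step 1: a regular form.* By the hypothesis, we can choose a multilinear monomial $M_a$ in the variables of $g_a$, for each $a$, so that every homogeneous coordinate of $P$ divides $\prod_aM_a$. Let $c_a$ be the coefficient of $M_a$ in $g_a$, and let $b$ list all the other coefficients of $g$. Let $B^\circ\subseteq B$ be the set where no entry of $b$ vanishes, and let $W^\circ=W\cap(B^\circ\times P)$.

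Take a standard affine chart of $P$, obtained by setting one coordinate in each factor equal to 1. Let $y$ list the remaining coordinates. We can solve $g_a=0$ for $c_a$, so the $N$ functions $(y,b)$ generate $\mathbb C(W)$, and form a transcendence basis. Let $\omega=\operatorname{dlog}(y,b)$. A change of chart changes $\operatorname{dlog}y$, and hence $\omega$, at most by a sign. We claim that $\omega$ is regular on $W^\circ$.

Let $c_a'$ be the constant term of $g_a$ in the chart, and let $b'$ list all coefficients other than the $c_a'$. Over the chart, $W$ is an affine space with coordinates $(y,b')$. If $c_a$ and $c_a'$ are the same coefficient, then $M_a(y)=1$. Otherwise, $g_a=0$ gives $dc_a'=-M_a(y)\,dc_a$, modulo the differentials of $y$ and of the other coefficients of $g_a$. Writing $dy$ and $db'$ for the wedge products of the corresponding differentials, we get

$$\omega=\pm\frac{\prod_aM_a(y)}{\prod_ky_k}\cdot\frac{dy\wedge db'}{\prod_kb_k}.$$

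The first fraction is a polynomial, by the choice of the $M_a$. Since the chart was arbitrary, this proves the claim.

*Step 2: countably many families.* Each $\xi\in P(L)$ is defined over one of countably many finitely generated subfields of $L$. So we can assume that $L=\mathbb C(X)$ for a smooth affine variety $X$. Write $\mathbb C[X]$ as an increasing union of finite-dimensional spaces $U_d$. After clearing denominators, $\xi=[\phi]$ for a tuple $\phi$ of nonzero vectors $\phi_j\in U_d\otimes\mathbb C^{m_j+1}$, for some $d$.

The point $[\phi]$ is constant iff every tensor $\phi_j$ has rank 1. Hence, for fixed $d$, the pairs $(g,\phi)$ with $g(\phi)=0$ and $[\phi]$ nonconstant form a locally closed algebraic set. Partition it into finitely many smooth varieties $S$. For each one, we have a rational map

$$e:X\times S\dashrightarrow W,\qquad e(p,(g,\phi))=(g,[\phi(p)]).$$

It is defined on a dense open subset of each slice $X\times\{s\}$, and is nonconstant on that slice.

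The specializations of $[\phi]$ are the points in the Zariski closure of the image of $p\mapsto[\phi(p)]$. So $W_L$ is covered by the closures of the images of these countably many maps $e$. It remains to show that none of them is dominant.

*Step 3: no family is dominant.* Suppose that $e$ is dominant. We are in characteristic 0, so at a general point $(p,s)$ the differential $de$ is surjective and is nonzero on $T_pX$. Also, $e(p,s)\in W^\circ$.

Let $A\ne0$ be a complement in $T_pX$ to the kernel of $de|_{T_pX}$. Choose $A'\subseteq T_sS$ so that $de$ maps $A\oplus A'$ isomorphically onto the tangent space of $W$. Choose smooth locally closed subvarieties $X'\ni p$ and $S'\ni s$ with tangent spaces $A$ and $A'$. Shrink $S'$ so that $g\in B^\circ$ throughout $S'$. Then $X'\times S'$ has dimension $N$ and dominates $W$.

Replace $X'$ by a smooth projective birational model $Y$, which has positive dimension. We obtain a dominant rational map

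$$e':Y\times S'\dashrightarrow W^\circ\subseteq B^\circ\times P.$$

Its first component is a morphism, and its second has a projective target. Since $Y\times S'$ is smooth and $W^\circ$ is closed in $B^\circ\times P$, the map $e'$ is a morphism to $W^\circ$ outside a set of codimension at least 2.

By Step 1, $e'^*\omega$ is regular outside that set, and hence on all of $Y\times S'$. But $e'^*\omega$ is the dlog of the pullbacks of $(y,b)$, which form a transcendence basis of $\mathbb C(Y\times S')$. This contradicts Lemma 4.2. ∎

We can now prove the theorem.

**Proof of Theorem 4.1:** There are finitely many possible supports, so fix supports $T_i$ of sizes $k_i+1$. Let $K=\sum_ik_i$, and choose $s_i\in T_i$. The *indifference equations* are

$$u_i(s,x_{-i})-u_i(s_i,x_{-i})=0\qquad(i=1,\ldots,n;\ s\in T_i\setminus\{s_i\}).$$

Player $i$ has $k_i$ equations, each multilinear in the strategies of all the other players. Define $P$, $B$, and $W$ for this pattern. The map from a game to its tuple $g$ of equations is linear and onto the real points of $B$. A witness for an equilibrium with these supports satisfies $g(\tau)=0$.

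The group $G=\prod_i\mathrm{GL}_{m_i+1}(\mathbb C)$ acts on $W$ by $\gamma(g,x)=(g\circ\gamma^{-1},\gamma x)$. We need the following fact.

> $(*)$ If $Z\subseteq W$ is thin and $G$-invariant, then in almost all games, no equilibrium $\sigma$ with supports $T_i$ has $(g,\sigma)\in Z$.

To prove it, let $Q=\prod_i\mathbb P^{k_i}\subseteq P$ be given by the supports, and let $V=W\cap(B\times Q)$. This is a vector bundle over $Q$. Since $\dim Q=K$, it is irreducible of dimension $\dim B$.

Cover $Z$ by countably many proper closed sets $Z_\nu$, and choose a point of $W$ outside them all. Since $G$ is transitive on $P$, this point is $\gamma w$ for some $\gamma\in G$ and $w\in V$. By invariance, the sets $V\cap\gamma^{-1}Z_\nu$ cover $V\cap Z$. They all miss $w$, so they have dimension less than $\dim B$. Hence the projection of $V\cap Z$ to $B$ is thin. A nonzero complex polynomial cannot vanish at all real points of $B$, so $(*)$ follows.

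*Sufficiency.* Let $\varepsilon\in F$ be a positive infinitesimal. If (ii) holds, then $((1-\varepsilon)\sigma_j+\varepsilon\rho_j,\sigma_{-j})$ is a witness.

Suppose that (i) holds. By Harsanyi (1973), outside a null set of games every equilibrium is *regular*. That is, strategies outside the support are strictly worse, and the differential of the indifference equations is invertible on the directions that preserve the supports and the total probabilities. The exceptional set is semialgebraic and null, and hence thin. So we can assume that $\sigma$ is regular.

We can also assume that, with the remaining strategies fixed at $\sigma$,

1. the $k_j$ equations of player $j$ are independent linear forms in $x_l$; and
2. the $K-k_j$ equations of the other players are independent linear forms in $x_j$.

Indeed, the set of $(g,x)\in W$ where one of these conditions fails is closed and $G$-invariant. For fixed $x$, the forms in question range independently over all linear forms vanishing at $x_l$ (resp., $x_j$). These spaces have dimensions $m_l\ge k_j$ and $m_j\ge K-k_j$. So each condition fails only on a proper closed subset of $W$, and $(*)$ applies. Both lists remain independent when we append the sum of the coordinates, since that form does not vanish at $\sigma_l$ (resp., $\sigma_j$).

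By regularity, there is a real vector $v$ such that $\sum_sv_i(s)=0$ for all $i$, $v_i(s)=1$ for $s\notin T_i$, and $Dg(\sigma)v=0$. Start from the profile $\sigma+\varepsilon v$, at which $g=O(\varepsilon^2)$. We correct it twice.

First, change $x_l$ so that player $j$'s equations hold exactly and $x_l$ still sums to 1. This is a linear system over $F$, and the standard part of its matrix has full row rank. By Cramer's rule, a change of $O(\varepsilon^2)$ is enough. The other equations still hold up to $O(\varepsilon^2)$.

Second, change $x_j$ in the same way, so that all the other players' equations hold exactly. This does not disturb player $j$'s equations, which do not involve $x_j$.

The resulting profile $\tau=\sigma+\varepsilon v+O(\varepsilon^2)$ is completely mixed and satisfies $g(\tau)=0$. Strategies outside the supports are still strictly worse. So $\tau$ is a witness.

*Necessity.* Let $L=F(\sqrt{-1})$. A witness $\tau$ defines a point of $P(L)$. Taking standard parts of real and imaginary parts shows that $\sigma$ is a specialization of this point. Moreover, since $\tau_i$ sums to 1, it defines a complex point of $\mathbb P^{m_i}$ only if $\tau_i=\sigma_i$. Suppose that (i) fails. There are two cases.

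First, suppose that $K-k_j\ge m_j+1$ for all $j$. The vector $x_j$ occurs in $K-k_j$ equations, so $W_L$ is thin by Proposition 4.3. It is $G$-invariant by its definition. By $(*)$, in almost all games $(g,\sigma)\notin W_L$, so a witness must equal $\sigma$. Then $\sigma$ is completely mixed, and (ii) holds with $\rho_j=\sigma_j$.

Otherwise, $m_j\ge K-k_j$ for some $j$. Since (i) fails, $k_j\ge m_l+1$ for all $l\ne j$. So Proposition 4.3 applies to player $j$'s equations alone, on $\prod_{l\ne j}\mathbb P^{m_l}$. Let $W'$ be the corresponding variety. The projection $W\to W'$ is equivariant. It is onto, since the other players' forms can be taken to be 0. Hence the preimage of $W'_L$ is thin and $G$-invariant.

By $(*)$, in almost all games a witness must have $\tau_{-j}=\sigma_{-j}$. Then $\sigma_{-j}$ is completely mixed, and $\tau_j$ satisfies the conditions on $\rho_j$ in (ii), except that its entries lie in $F$. These conditions are finitely many equations and inequalities with real coefficients. They have a solution in the real closure of $F$, and therefore in $\mathbb R$. So (ii) holds. ∎

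The criterion is particularly simple when every player has two strategies.

**Corollary 4.4.** *Let $F$ be a non-Archimedean field that is countably generated over $\mathbb R$. In almost all strategic-form games with two strategies per player, a Nash equilibrium is $F$-perfect iff either at most two players randomize or all players do.*

**Proof:** Here (i) says that at most two players randomize. If all players do, then (ii) holds.

In any other instance of (ii), exactly one player $j$ uses a pure strategy. By linearity, $\sigma_{-j}$ then satisfies the other players' indifference equations against both pure strategies of $j$. These are $2(n-1)$ equations with independent coefficients on $(\mathbb P^1)^{n-1}$. The variety of pairs (coefficients, solution) has smaller dimension than the space of coefficients, so in almost all games there is no solution. ∎

It can also happen robustly that no equilibrium is captured.

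**Corollary 4.5.** *There is a nonempty open set $U$ of $3\times3\times3$ games such that*

- *(a) for each non-Archimedean field $F$ that is countably generated over $\mathbb R$, almost all games in $U$ have no $F$-perfect profile;*
- *(b) no game in $U$ has an $\mathbb R(\varepsilon)$-perfect profile.*

**Proof:** For $h=0$, the game $\Gamma_h$ in the proof of Theorem 3.2 is a $3\times3\times3$ game. Its unique equilibrium has $(k_1,k_2,k_3)=(2,1,2)$, and the unused strategy is strictly dominated. The equilibrium correspondence has a closed graph. So in all sufficiently close games, every equilibrium is close to this one and has the same supports. Condition (i) fails, since $\sum_{i\ne j}k_i\ge3>m_j$ for all $j$.

Condition (ii) could hold only with $j=2$. In $\Gamma_0$ with $p$ uniform, player 3's two indifference equations and $\sum_sq_s=1$ form a nonsingular linear system in $q$, since they force $x=y=0$. The system remains nonsingular at the equilibria of nearby games. So $\rho_2$ would have to equal $\sigma_2$, which is not completely mixed. Part (a) now follows from Theorem 4.1, for a small neighborhood $U$ of $\Gamma_0$.

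By Bertini's theorem, outside a proper algebraic set of games, the five indifference equations meet transversally in a smooth curve $C\subseteq(\mathbb P^2)^3$. Remove that set from $U$. The multidegrees of the equations sum to $(3,4,3)$. By adjunction, the canonical bundle of $C$ is the restriction of $\mathcal O(0,1,0)$. It has nonnegative degree on each component, so no component is rational. But a witness over $\mathbb R(\varepsilon)$ would give a nonconstant map $\mathbb P^1\to C$. This proves (b). ∎

We close this section by comparing our results to earlier work.

On a finite space, every nonstandard probability measure ranks real-valued gambles in the same way as some lexicographic probability system, and hence as some measure over $\mathbb R(\varepsilon)$ (Blume, Brandenburger, and Dekel 1991; Halpern 2010). There is no conflict with Corollary 4.5, because the equivalent measure need not be a product measure.

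The closest work is that of Govindan and Klumpp (2002), who characterize perfect equilibrium by finite lexicographic beliefs about the individual players. Callejas, Govindan, and Pahl (2021) make the bounds explicit. In effect, these characterizations use polynomial trembles, but compare payoffs only up to a bounded order. We do not claim as new the observation that exact indifference is an obstacle for such trembles. Theorems 3.2 and 4.1 determine which fields overcome it and, generically, which equilibria it affects.

Bubelis (1979) and Datta (2003) encode polynomial equations in games, and the constructions in Section 3 follow that tradition. Their results, and those of Orzech and Rinard (2025), concern the equilibrium probabilities themselves. Our fields contain every real number, so only the trembles are at issue. Portakal and Sendra-Arranz (2022) compute the genus of a different curve associated with a generic game.

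For $L=\mathbb C(t)$, Proposition 4.3 comes down to the classical fact that a smooth projective variety with a nonzero canonical form is not covered by rational curves. Riedl and Yang (2016) exclude finite maps from a given family of varieties to very general hypersurfaces of large degree. Here we need the exact threshold, where the canonical bundle may be trivial. Schoen (1996) used Hodge theory to show that certain varieties are not dominated by products, and Lemma 4.2 can be viewed as an elementary form of a weight argument in the sense of Deligne (1971).

## 5 Discussion

Halpern and Moses distinguish rationality from local rationality, and exact from approximate best responses. Both distinctions affect the numbers that a model needs. If best responses are required only up to an infinitesimal, any non-Archimedean field will do. With two players, the same is true of exact rationality. Exact local rationality is different, because a player's own future trembles are multiplied by those of his opponent. By Theorem 3.2, it requires as much of the field with two players as with any number.

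Blume and Zame (1994) show that sequential and perfect equilibrium profiles coincide in generic games. Over a fixed countably generated field, their epistemic counterparts do not. Almost every game in the open set of Corollary 4.5 has an $F$-sequential profile and no $F$-perfect one. The order of quantifiers matters here. By Lemma 2.3, each perfect equilibrium has a witness over some finite extension of $\mathbb R(\varepsilon)$, but that extension must be allowed to depend on the payoffs. A modeler who wants one field for all games can use $\mathbb R((\varepsilon))$.

Two questions remain. First, Theorem 4.1 covers only strategic-form games, and we do not know the corresponding criterion for generic payoffs on an arbitrary game tree. Second, we do not know whether the closure of $\mathbb R(\varepsilon)$ under taking roots of positive elements has the branch property. That field is not countably generated over $\mathbb R$, so Theorem 4.1 does not apply. By Theorem 3.2, this is the question of whether the trembles that justify a perfect equilibrium can always be written using real radicals.

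## References

Blume, L., A. Brandenburger, and E. Dekel (1991). Lexicographic probabilities and equilibrium refinements. *Econometrica* 59, 81–98.

Blume, L. and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62, 783–794.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Bubelis, V. (1979). On equilibria in finite games. *International Journal of Game Theory* 8, 65–79.

Callejas, I., S. Govindan, and L. Pahl (2021). A finite characterization of perfect equilibria. *Mathematical Programming*, doi:10.1007/s10107-021-01746-8.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research* 28, 424–432.

Deligne, P. (1971). Théorie de Hodge II. *Publications Mathématiques de l'IHÉS* 40, 5–57.

Dilmé, F. (2022). Lexicographic numbers in extensive form games. Working paper, University of Bonn.

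Govindan, S. and T. Klumpp (2002). Perfect equilibrium and lexicographic beliefs. *International Journal of Game Theory* 31, 229–243.

Halpern, J. Y. (2009). A nonstandard characterization of sequential equilibrium, perfect equilibrium, and proper equilibrium. *International Journal of Game Theory* 38, 37–49. The corrected statements from the erratum are reproduced in Halpern and Moses (2016).

Halpern, J. Y. (2010). Lexicographic probability, conditional probability, and nonstandard probability. *Games and Economic Behavior* 68, 155–179.

Halpern, J. Y. and Y. Moses (2016). Characterizing solution concepts in terms of common knowledge of rationality. arXiv:1605.01236.

Hammond, P. J. (1994). Elementary non-Archimedean representations of probability for decision theory and games. In P. Humphreys (Ed.), *Patrick Suppes: Scientific Philosopher*, Volume 1. Kluwer.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* 2, 235–250.

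Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics* 79, 109–326.

Jordan, J. S. (1993). Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior* 5, 368–386.

Kreps, D. M. and R. Wilson (1982). Sequential equilibria. *Econometrica* 50, 863–894.

MacLane, S. (1939). The universality of formal power series fields. *Bulletin of the American Mathematical Society* 45, 888–890.

Miltersen, P. B. and T. B. Sørensen (2010). Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory* 42, 175–192.

Orzech, E. and M. Rinard (2025). Nash equilibria with irradical probabilities. arXiv:2507.09422.

Portakal, I. and J. Sendra-Arranz (2022). Nash conditional independence curve. arXiv:2206.07000.

Riedl, E. and D. Yang (2016). Rational curves on general type hypersurfaces. arXiv:1605.01759.

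Schoen, C. (1996). Varieties dominated by product varieties. *International Journal of Mathematics* 7, 541–571.

Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 25–55.

van Damme, E. (1984). A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. *International Journal of Game Theory* 13, 1–13.
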